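# Hidden Convexity of Worst-Case Distorted Expectations under Fixed Mean and Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

For costs that are concave in the uncertain parameters, Cai, Li and Mao showed that a worst-case distorted expectation can often be computed after replacing the distortion function $h$ by its convex envelope. When the mean and the covariance $\Sigma$ are fixed, their theorem requires $h$ to vanish near zero. This excludes the inverse S-shaped distortions of cumulative prospect theory. We replace that requirement by a joint tail condition on the distortion and the cost. For unrestricted support, the condition is necessary and sufficient for the convex relaxation, which uses the envelope and only bounds the covariance, to be exact at every mean and covariance. For concave $L$-Lipschitz costs in the same setting, we show that the largest possible error of the envelope is exactly $\kappa(h)L\sqrt{\operatorname{tr}\Sigma}$, where $\kappa(h)=\inf_{0<t\le1}h(t)/\sqrt t$. The envelope is therefore exact for all such costs under the Tversky–Kahneman distortion if and only if its exponent exceeds $1/2$. For each fixed $h$ with $\kappa(h)>0$, and with the dimension part of the input, no polynomial-time upper bound improves this error guarantee by a constant factor unless $\mathrm P=\mathrm{NP}$.

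**Keywords:** Distributionally robust optimization, distortion risk measure, convex envelope, inverse S-shaped distortion, NP-hardness.

## 1 Introduction

A decision maker who knows only a few moments of an uncertain quantity faces distributional ambiguity. Distributionally robust optimization responds by guarding against the least favourable distribution with those moments. If the attitude towards risk follows the dual theory of Yaari (1987), this leads to the distributionally robust risk optimization (DRRO) problem of Cai, Li and Mao (2025),

$$\min_{w\in\mathcal W}\ \sup_{F\in\mathcal F}\ \rho_h^F\big(f(w,X)\big).\tag{1.1}$$

Here $f$ is a cost function, $\mathcal F$ is a set of distributions for $X$, and $\rho_h$ is the expectation after cumulative probabilities have been distorted by $h$. The difficulty in (1.1) is that $h$ need not be convex. For $f$ concave in $x$, the main result of Cai et al. (2025) is the *envelope identity*

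$$\sup_{F\in\mathcal F}\rho_h^F\big(f(w,X)\big)=\sup_{F\in\mathcal F}\rho_{h_{\rm cx}}^F\big(f(w,X)\big),\tag{1.2}$$

where $h_{\rm cx}$ is the convex envelope of $h$. They prove it for every $h$ when $\mathcal F$ is given by a mean, a convex support and upper bounds on convex moments (their Theorem 3.4; we use the numbering of the March 2020 preprint). For the classical set with fixed mean and covariance (Popescu (2007), Bertsimas et al. (2010)), they prove it when $h$ vanishes near zero (Theorem 3.7) or $f$ is linear (Theorems 3.8 and 3.10). The first assumption says that the decision maker ignores the best outcomes. An inverse S-shaped distortion overweights those outcomes, and Cai et al. note that the identity might then fail.

Other work on (1.2) does not settle this case. Zymler et al. (2013) treat Value-at-Risk, whose distortion vanishes near zero. Li (2018), Cornilly and Vanduffel (2019) and Shao and Zhang (2023) treat linear costs. Pesenti et al. (2025) derive the identity for sets of loss distributions that are closed under concentration. The set generated by a nonlinear concave cost and a fixed covariance does not have this property in general. Liu et al. (2026) determine when the identity holds over one-dimensional Wasserstein balls of order above one. Li et al. (2026) allow nonlinear utilities under a fixed mean and variance, but they weight the quantiles of a scalar risk factor rather than those of the cost. Their review of the literature still records vanishing near zero as the condition for the envelope reformulation with concave costs.

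In this paper we find the exact condition. For a concave cost $f$ and unrestricted support it reads as follows.

> **(T)** For every $v\in\mathbb R^d$ there is a real random variable $Z$ with $\mathbb E[Z^2]=\infty$ and $\rho_h(f(Zv))>-\infty$.

Both assumptions of Cai et al. imply (T). We prove that (T) implies (1.2), as a case of a theorem that also admits support and moment constraints which leave room for infinite variance (Theorem 3.3). We then prove two converses (Theorem 3.5). First, (T) is necessary for the covariance equality to be relaxable to an inequality at every mean and covariance. Second, if $h$ is not convex and (T) fails, then (1.2) fails for some concave cost that decreases no faster than $f$. This gives an explicit test on $h$ for each polynomial growth rate of the cost (Corollary 3.6).

For concave Lipschitz costs, which include finite-valued two-stage linear programs with uncertain objective, the answer is quantitative. The largest gap in (1.2) is $\kappa(h)L\sqrt{\operatorname{tr}\Sigma}$ (Theorem 3.8). It is zero for the Tversky–Kahneman distortion with exponent $\alpha>1/2$, which covers the empirical range $0.56$–$0.71$ quoted by Cai et al. It is positive for Prelec's inverse S-shaped distortion. Whenever $\kappa(h)>0$, it is NP-hard to tell whether the gap of a given instance is zero or almost as large as possible (Theorem 3.11).

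Section 2 fixes notation and states the known result on which we build. Section 3 contains the main results, Section 4 applies them to standard distortions, and Section 5 concludes. The longer proofs are in the appendix, Section 6.

## 2 Distortion Risk Measures and Their Convex Envelopes

Our statements concern the inner problem of (1.1), so we fix $w$ and write $f(x)$ for $f(w,x)$. Every cost function is real-valued and concave on $\mathbb R^d$, and hence continuous. We write $|\cdot|$ for the Euclidean norm, $y^+=\max\{y,0\}$, $y^-=(-y)^+$, and $F_Y$ for the distribution function of $Y$. The probability space is enlarged whenever independent randomization is needed.

**Definition 2.1.** A distortion function is a nondecreasing map $h:[0,1]\to[0,1]$ with $h(0)=h(0+)=0$ and $h(1)=h(1-)=1$. Its distortion risk measure is

$$\rho_h(Y)=\int_0^\infty\big(1-h(F_Y(y))\big)\,dy-\int_{-\infty}^0h(F_Y(y))\,dy,$$

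with $\rho_h(Y)=-\infty$ whenever the second integral diverges. The convex envelope $h_{\rm cx}$ is the largest nondecreasing convex function below $h$.

Under this convention, distributions for which both integrals diverge play no role in a supremum. The functional $\rho_h$ is monotone, translation invariant and positively homogeneous. It is additive on bounded comonotonic random variables (Denneberg (1994)), and $h_1\le h_2$ implies $\rho_{h_1}\ge\rho_{h_2}$. For every real $b$,

$$\rho_h(Y)\ge b-\int_{-\infty}^bh(F_Y(y))\,dy,\qquad\text{with equality if }Y\le b.\tag{2.1}$$

For $R\ge0$ we put

$$\Lambda_h(R)=-\rho_h(-R)=\int_0^\infty h\big(\mathbb P(R>r)\big)\,dr.$$

Thus $\rho_h(Y)>-\infty$ if and only if $\Lambda_h(Y^-)<\infty$.

Let $h_-$ and $h_+$ be the left- and right-continuous versions of $h$, with the same values as $h$ at $0$ and $1$. The envelope $h_{\rm cx}$ is a continuous distortion function with $h_{\rm cx}(t)\le t$, and it is also the envelope of $h_+$ (see Section 6.1).

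Given $m\in\mathbb R^d$, a convex Borel set $G\subseteq\mathbb R^d$ and a family $\mathcal G$ of real convex functions, let

$$\mathcal F_{m,\mathcal G}=\big\{F:\ \mathbb E_F[X]=m,\ \ \mathbb P_F(X\in G)=1,\ \ \mathbb E_F[g(X)]\le0\text{ for all }g\in\mathcal G\big\}.$$

**Lemma 2.2** (Cai et al. (2025), Theorem 3.4). *For every distortion function $h$ and concave $f$,*

$$\sup_{F\in\mathcal F_{m,\mathcal G}}\rho_h^F(f(X))=\sup_{F\in\mathcal F_{m,\mathcal G}}\rho^F_{h_{\rm cx}}(f(X)).$$

*The left side is unchanged if $F$ is required to have finite support.*

We need the finite-support form, so a proof is included in Section 6.1.

## 3 Tractability of DRRO with a Fixed Covariance

Let $A$ be a $k\times d$ matrix and $\Sigma$ a positive semidefinite $k\times k$ matrix. Define

$$\mathcal F^==\{F\in\mathcal F_{m,\mathcal G}:\operatorname{Cov}_F(AX)=\Sigma\},\qquad
\mathcal F^\le=\{F\in\mathcal F_{m,\mathcal G}:\operatorname{Cov}_F(AX)\preceq\Sigma\}.$$

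Write $V^=(h,f)$ and $V^\le(h,f)$ for the suprema of $\rho_h^F(f(X))$ over these sets. They may be infinite.

The set $\mathcal F^\le$ is itself described by upper bounds on convex moments. Lemma 2.2 therefore gives

$$V^=(h,f)\le V^=(h_{\rm cx},f)\le V^\le(h_{\rm cx},f)=V^\le(h,f).\tag{3.1}$$

We call $V^\le(h_{\rm cx},f)$ the *convex relaxation*. It is the quantity to which the conic reformulations of Cai et al. (2025) apply. The envelope identity says that the first inequality in (3.1) is an equality.

### 3.1 The Case of Support, Bounded Moments and Fixed Covariance

A nearly worst distribution in $\mathcal F^\le$ may leave part of the covariance unused. To move it into $\mathcal F^=$, we must add the missing covariance while respecting the other constraints and barely lowering the risk. We use a Slater-type assumption.

**Assumption 3.1.** The point $m$ is interior to $G$, and there is a real convex function $\bar g$ with $\bar g(m)<0$ and $g\le\bar g$ for all $g\in\mathcal G$.

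If $\mathcal G$ is empty, we take $\bar g=-1$.

**Definition 3.2.** A vector $v\in\mathbb R^d$ is *free* if there is a random variable $Z\ge0$ with $\mathbb E[Z^2]=\infty$ such that

$$m+Zv\in G\ \text{ a.s.},\qquad \mathbb E\big[\bar g(m+Zv)^+\big]<\infty,\qquad \rho_h\big(f(m+Zv)\big)>-\infty.$$

**Theorem 3.3.** *Let $h$ be a distortion function, let $f$ be concave, and let Assumption 3.1 hold. Suppose that for every nonzero $u\in\mathbb R^k$ there is a free vector $v$ with $Av\in\{u,-u\}$. Then, for every $\Sigma\succeq0$,*

$$V^=(h,f)=V^=(h_{\rm cx},f)=V^\le(h_{\rm cx},f).$$

The proof mixes a nearly worst distribution with a second one of small weight, as in Proposition 3.6 of Cai et al. (2025). There the second distribution can be arbitrary, because $h$ ignores its lower tail. Here it has to be designed, and the next lemma does this.

**Lemma 3.4.** *Under Assumption 3.1, let $v$ be free, $s\ge0$ and $\varepsilon>0$. There is a bounded random variable $T$ with $\mathbb E[T]=0$ and $\mathbb E[T^2]=s$ such that the law of $m+Tv$ belongs to $\mathcal F_{m,\mathcal G}$ and*

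$$\int_{-\infty}^{f(m)-1}h\big(\mathbb P(f(m+Tv)\le y)\big)\,dy\le\varepsilon.\tag{3.2}$$

*Proof.* For $s=0$ take $T=0$. Otherwise let $Z$ be as in Definition 3.2, and let $n\ge1$ satisfy $\mathbb P(Z\le n)\ge1/2$. Since $\mathbb E[Z^2]=\infty$, there is $n'$ with $\mathbb E[Z^2;\,n<Z\le n']\ge s$. With $U$ uniform on $(0,1)$ and independent of $Z$, and with $\theta\in[0,1]$, put

$$R=Z\,\mathbf 1_{\{n<Z\le n',\ U\le\theta\}},\qquad b=\frac{\mathbb E[R]}{\mathbb P(R=0)},\qquad T=R-b\,\mathbf 1_{\{R=0\}}.$$

Then $\mathbb E[T]=0$. The second moment of $T$ is continuous in $\theta$, is zero at $\theta=0$, and is at least $s$ at $\theta=1$. Choose $\theta$ so that it equals $s$. Then $\mathbb E[R]\le\mathbb E[R^2]/n\le s/n$, so $0\le b\le2s/n$.

For all large $n$ we therefore have $m-bv\in G$, $\bar g(m-bv)\le\bar g(m)/2$ and $f(m-bv)>f(m)-1$. Hence $m+Tv\in G$ a.s., and

$$\mathbb E[\bar g(m+Tv)]\le\tfrac14\bar g(m)+\mathbb E\big[\bar g(m+Zv)^+;\,Z>n\big],$$

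which is negative for large $n$. The integral in (3.2) is at most

$$\int_{-\infty}^{f(m)-1}h\big(\mathbb P(f(m+Zv)\le y,\ Z>n)\big)\,dy.$$

The integrand tends to zero as $n\to\infty$, because $h(0+)=0$. It is dominated by $h(\mathbb P(f(m+Zv)\le y))$, which is integrable on this half-line because $\rho_h(f(m+Zv))>-\infty$. So (3.2) holds for large $n$. $\square$

*Proof of Theorem 3.3.* By (3.1), it suffices to show that $V^=(h,f)>c$ for every real $c<V^\le(h_{\rm cx},f)$. Apply Lemma 2.2 to $h_+$ and $\mathcal F^\le$. It gives a finitely supported $F\in\mathcal F^\le$ such that $Y=f(X)$, with $X\sim F$, satisfies $\rho_{h_+}(Y)>c$.

Choose $a\le f(m)-1$ and $b$ with $a<Y\le b$. By (2.1), the right continuity of $h_+$ and dominated convergence, there are $\eta\in(0,1)$ and $\varepsilon>0$ with

$$b-\int_a^bh_+\big((1-\eta)F_Y(y)+\eta\big)\,dy-k\varepsilon>c.\tag{3.3}$$

The matrix $\Sigma-(1-\eta)\operatorname{Cov}(AX)$ is positive semidefinite. Write it as $\sum_{j=1}^k\lambda_ju_ju_j^\top$ with $\lambda_j\ge0$ and $|u_j|=1$, and choose free vectors $v_j$ with $Av_j=\pm u_j$. Let $H_j$ be the law of $m+T_jv_j$ given by Lemma 3.4 for $s=k\lambda_j/\eta$. The mixture

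$$F'=(1-\eta)F+\frac\eta k\sum_{j=1}^kH_j$$

belongs to $\mathcal F_{m,\mathcal G}$. All its components have mean $m$, so it gives $AX$ the covariance $\Sigma$. Thus $F'\in\mathcal F^=$.

Let $Y'=f(X')$ with $X'\sim F'$, and let $p_j(y)=\mathbb P(f(m+T_jv_j)\le y)$. For every $y$ we have $F_{Y'}(y)\le(1-\eta)F_Y(y)+\eta$. For $y<a$ we have $F_{Y'}(y)\le\max_jp_j(y)$, and hence $h(F_{Y'}(y))\le\sum_jh(p_j(y))$. By (2.1) and (3.2), $\rho_h(Y')$ is at least the left side of (3.3). $\square$

If the hypothesis holds for $f(w,\cdot)$ for each $w\in\mathcal W$, then (1.1) over $\mathcal F^=$ and its convex relaxation have the same objective function, and hence the same optimal decisions.

### 3.2 The Case of Fixed Mean and Covariance Alone

From now on, unless stated otherwise, $G=\mathbb R^d$, $\mathcal G=\emptyset$ and $A=I$. Then $\mathcal F^=$ is the set of all distributions with mean $m$ and covariance $\Sigma$.

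**Theorem 3.5.** *For a distortion function $h$ and a concave $f$, the following are equivalent.*

*(i) Condition (T) holds.*

*(ii) $V^=(h,f)=V^\le(h_{\rm cx},f)$ for all $m$ and all $\Sigma\succeq0$.*

*If $h$ is not convex, they are also equivalent to the following.*

*(iii) $V^=(h,\tilde f)=V^=(h_{\rm cx},\tilde f)$ for all $m$, all $\Sigma\succeq0$, and all concave $\tilde f$ such that $\tilde f^-\le C(1+f^-)$ for some constant $C$.*

*Proof.* Assume (i). Fix $v$ and take $Z$ as in (T). After replacing $(Z,v)$ by $(-Z,-v)$ if necessary, $Z^+$ has infinite second moment. Since $f^-(Z^+v)\le f^-(Zv)+f^-(0)$, we have $\rho_h(f(Z^+v))>-\infty$. For any $m$, concavity gives

$$f\big(m+\tfrac12Z^+v\big)\ge\tfrac12f(Z^+v)+\tfrac12f(2m).$$

So one of $\pm v$ is free, and Theorem 3.3 yields (ii). For $\tilde f$ as in (iii) we have $\Lambda_h(\tilde f^-(Zv))\le C+C\Lambda_h(f^-(Zv))$. Hence $\tilde f$ inherits (T), and (iii) follows in the same way. The converse implications are proved in Section 6.2. $\square$

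If $h$ vanishes near zero, then $\rho_h$ never takes the value $-\infty$. If $f$ is linear, we can choose the sign of $Z$ so that $f(Zv)\ge f(0)$. In both cases (T) holds, so Theorem 3.5 contains both fixed-covariance identities of Cai et al. (2025). For costs of polynomial growth, (T) becomes an explicit test on $h$.

**Corollary 3.6.** *Let $h$ be a nonconvex distortion function, and let $d\ge1$ and $p\ge1$. The envelope identity holds for all $m$, all $\Sigma\succeq0$ and all concave $f$ with $f^-(x)=O(1+|x|^p)$ if and only if*

$$\inf_{0<t\le1}\frac{h(t)}{t^{p/2}}=0\quad\text{when }p\le2,\qquad\quad
\int_0^1\Big(\frac t{h(t)}\Big)^{2/(p-2)}dt=\infty\quad\text{when }p>2,\tag{3.4}$$

*where $t/0=\infty$. It holds for all $m$, all $\Sigma\succeq0$ and all concave $f$ if and only if $h$ vanishes near zero.*

The proof is in Section 6.3. The last statement shows that, for nonconvex $h$, the assumption of Cai et al. can be weakened only by using some information about the cost.

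**Remark 3.7.** The failures in Corollary 3.6 also occur with $\Sigma$ positive definite. Take the counterexample for $d=1$, let the cost depend on $x_1$ alone, and append uncorrelated coordinates.

Some condition on the support is also needed in Theorem 3.3. Let $G=[-1,1]$, $m=0$ and $f(x)=-|x|$. For every nonconvex $h$, Lemma 6.2 below shows that the envelope identity fails at some variance $u\in(0,1)$.

### 3.3 The Case of Lipschitz Cost Function

For Lipschitz costs we can determine the size of the gap. Put

$$\kappa(h)=\inf_{0<t\le1}\frac{h(t)}{\sqrt t}\in[0,1].$$

Applying Minkowski's inequality to $R=\int_0^\infty\mathbf 1_{\{R>r\}}\,dr$ gives, for every $R\ge0$ with finite second moment,

$$\Lambda_h(R)\ge\kappa(h)\,\big(\mathbb E[R^2]\big)^{1/2}.\tag{3.5}$$

**Theorem 3.8.** *Let $h$ be any distortion function, $m\in\mathbb R^d$ and $\Sigma\succeq0$. If $f$ is concave and $L$-Lipschitz, then $V^=(h_{\rm cx},f)=V^\le(h_{\rm cx},f)$ and*

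$$V^=(h_{\rm cx},f)-\kappa(h)L\sqrt{\operatorname{tr}\Sigma}\ \le\ V^=(h,f)\ \le\ V^=(h_{\rm cx},f).\tag{3.6}$$

*For $f(x)=-L|x-m|$, we have $V^=(h_{\rm cx},f)=0$ and the left inequality is an equality. Consequently, for any given $m$ and $\Sigma\ne0$, the envelope identity holds for all concave Lipschitz costs if and only if $\kappa(h)=0$.*

The first equality, which involves only a convex distortion, is noted by Cai et al. (2025) after their Proposition 3.6.

*Proof.* Let $c<V^\le(h_{\rm cx},f)$. By Lemma 2.2 there is a finitely valued $X$ with law in $\mathcal F^\le$ and $\rho_h(f(X))>c$. Write $f(X)=q(U)$ with $q$ nondecreasing and $U$ uniform on $(0,1)$.

Let $\Delta=\Sigma-\operatorname{Cov}(X)=\sum_j\lambda_ju_ju_j^\top$ be a spectral decomposition. Let $\Theta$ be independent of $(X,U)$ and take each value $\pm\sqrt{\operatorname{tr}\Delta}\,u_j$ with probability $\lambda_j/(2\operatorname{tr}\Delta)$. If $\Delta=0$, set $\Theta=0$. For $t\in(0,1]$, the vector

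$$X'=X+t^{-1/2}\,\mathbf 1_{\{U\le t\}}\,\Theta$$

has mean $m$ and covariance $\Sigma$. Since $|\Theta|\le\sqrt{\operatorname{tr}\Sigma}$,

$$f(X')\ge q(U)+L\sqrt{\operatorname{tr}\Sigma/t}\ \big(-\mathbf 1_{\{U\le t\}}\big).$$

Both terms on the right are bounded nondecreasing functions of $U$, and $\rho_h(-\mathbf 1_{\{U\le t\}})=-h(t)$. Comonotonic additivity gives

$$\rho_h(f(X'))>c-L\sqrt{\operatorname{tr}\Sigma}\ \frac{h(t)}{\sqrt t}.$$

Optimizing over $t$ and $c$, we obtain $V^=(h,f)\ge V^\le(h_{\rm cx},f)-\kappa(h)L\sqrt{\operatorname{tr}\Sigma}$. The same inequality applies to $h_{\rm cx}$, and $\kappa(h_{\rm cx})=0$ because $h_{\rm cx}(t)\le t$. Together with (3.1), this proves the first equality and (3.6).

Now let $f(x)=-L|x-m|$. Then $V^\le(h_{\rm cx},f)=0$, attained by the point mass at $m$. Every law in $\mathcal F^=$ has $\mathbb E|X-m|^2=\operatorname{tr}\Sigma$, so (3.5) gives $V^=(h,f)\le-\kappa(h)L\sqrt{\operatorname{tr}\Sigma}$. $\square$

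When $\kappa(h)=0$, subquadratic side constraints can be added, such as bounds on mean absolute deviations or Huber moments.

**Corollary 3.9.** *Let $\kappa(h)=0$ and let $f$ be concave and Lipschitz. Let $G$ be $\mathbb R^d$ or a half-space, and let Assumption 3.1 hold with $\bar g(x)^+=o(|x|^2)$ as $|x|\to\infty$. Then the conclusion of Theorem 3.3 holds with $A=I$.*

The proof is in Section 6.3.

**Remark 3.10.** Let $f$ be concave and $L$-Lipschitz, and suppose $h_{\rm cx}'\in L^2(0,1)$. Let $h_n$ interpolate $h_{\rm cx}$ linearly at the points $j/n$, and put $\phi_j=h_{\rm cx}(j/n)-h_{\rm cx}((j-1)/n)$. The convex program in Theorem 3.5 of Cai et al. (2025) becomes

$$P_n=\max\Big\{\sum_{j=1}^n\phi_jf(x_j):\ \frac1n\sum_jx_j=m,\ \ \frac1n\sum_j(x_j-m)(x_j-m)^\top\preceq\Sigma\Big\}.$$

It satisfies

$$0\le V^\le(h_{\rm cx},f)-P_n\le L\sqrt{\operatorname{tr}\Sigma}\ \|h_{\rm cx}'-h_n'\|_2\longrightarrow0.$$

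For the left inequality, put mass $1/n$ at each $x_j$ and use the rearrangement inequality. For the right one, take a law in $\mathcal F^\le$ and write $f(X)=q(U)$ as above. The points $x_j=\mathbb E[X\mid (j-1)/n<U\le j/n]$ are feasible, so Jensen's inequality gives $\rho_{h_n}(f(X))\le P_n$. Now apply the Cauchy–Schwarz inequality to

$$\rho_{h_{\rm cx}}(f(X))-\rho_{h_n}(f(X))=\int_0^1\big(q(t)-f(m)\big)\big(h_{\rm cx}'(t)-h_n'(t)\big)\,dt.$$

So if also $\kappa(h)=0$, a convex program with $nd$ variables gives $V^=(h,f)$ within $\varepsilon L\sqrt{\operatorname{tr}\Sigma}$, where $n$ depends only on $h$ and $\varepsilon$.

When $\kappa(h)>0$, one might hope for a better reformulation than the envelope. The next theorem shows that it is hard even to distinguish the two ends of the interval (3.6). An *instance* consists of a rational $\sigma^2>0$ and a polytope $K\subset\mathbb R^d$ containing the origin, given as a coordinate projection of the solution set of a rational linear system. Its data are

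$$m=0,\qquad\Sigma=\sigma^2I,\qquad f(x)=-\operatorname{dist}(x,K).$$

This cost is concave and $1$-Lipschitz, and $V^=(h_{\rm cx},f)=0$ by Theorem 3.8.

**Theorem 3.11.** *Fix a distortion function $h$ with $\kappa(h)>0$, and fix $\varepsilon\in(0,1)$. It is NP-hard to distinguish instances with $V^=(h,f)=0$ from instances with*

$$V^=(h,f)\le-(1-\varepsilon)\,\kappa(h)\sqrt{\operatorname{tr}\Sigma}.$$

*Hence, unless $\mathrm P=\mathrm{NP}$, for no $\theta<1$ does a polynomial-time algorithm return on every instance a number $B$ with $0\le B-V^=(h,f)\le\theta\kappa(h)\sqrt{\operatorname{tr}\Sigma}$.*

The proof is in Section 6.4. The same separation holds for the $\ell_1$ distance, which dominates the Euclidean distance and vanishes on $K$. By linear programming duality, the cost is then the value of a linear minimization problem with $x$ in its objective. So the hardness already occurs for two-stage linear programs with cost uncertainty. In contrast, Bertsimas et al. (2010) solve such programs by semidefinite programming under convex piecewise linear disutilities.

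## 4 Examples

**Example 4.1** (Inverse S-shaped distortion functions).

(i) Tversky and Kahneman (1992) use $h(t)=t^\alpha/(t^\alpha+(1-t)^\alpha)^{1/\alpha}$, which we consider for $0.28\le\alpha<1$. Here $h(t)/t^\alpha\to1$ as $t\downarrow0$. By Corollary 3.6, the envelope identity holds for the whole class of concave costs of growth order $p$ if and only if $p<2\alpha$. In particular, it holds for all concave Lipschitz costs if and only if $\alpha>1/2$.

(ii) The distortion of Xu and Zhou (2013) equals $2t-2t^2$ on $[0,1/2]$. The corresponding condition is $p<2$.

(iii) Prelec (1998) uses $h(t)=\exp(-(-\ln t)^\alpha)$ with $0<\alpha<1$. Minimizing $s/2-s^\alpha$ over $s=-\ln t\ge0$ gives

$$\kappa(h)=\exp\!\big(-(1-\alpha)(2\alpha)^{\alpha/(1-\alpha)}\big)>0.$$

So the identity can fail for Lipschitz costs, and Theorem 3.11 applies. For $\alpha=2/3$ we have $\kappa(h)=e^{-16/27}\approx0.553$.

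**Example 4.2** (Choosing the cheaper of two routes). A manager observes two transport prices and pays $f(x)=\min\{x_1,x_2\}$. Both prices have mean $\mu$ and variance $\sigma^2$, and their correlation is $r$. If $\kappa(h)=0$ and $h_{\rm cx}'\in L^2(0,1)$, then

$$V^=(h,f)=\mu+\sigma\sqrt{\frac{1+r}2}\ \sqrt{\|h_{\rm cx}'\|_2^2-1}.$$

Indeed, by Li (2018) the right side is the supremum of $\rho_{h_{\rm cx}}(S)$ over all $S$ with mean $\mu$ and variance $\sigma^2(1+r)/2$. It is an upper bound because $f(x)\le(x_1+x_2)/2$. It is a lower bound by Theorem 3.8, because the law of $(S,S)$ belongs to $\mathcal F^\le$.

For $r=-1$ the prices are $\mu\pm Z$ and the cost is $\mu-|Z|$. Theorem 3.8 then gives $V^=(h,f)=\mu-\kappa(h)\sigma$ for every $h$. Suppose the manager may instead sign a contract at a fixed price $c$ with $\mu-0.55\sigma<c<\mu$. A Tversky–Kahneman manager with $\alpha=2/3$ signs it, and a Prelec manager with $\alpha=2/3$ declines it. The convex envelope would advise both to sign.

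## 5 Conclusion

For concave costs under a fixed mean and covariance, hidden convexity depends on whether the adversary can add variance through rare outcomes that barely affect the distorted expectation. Condition (T) makes this precise. For Lipschitz costs, the single number $\kappa(h)$ gives the largest error of the convex envelope, and its positivity makes the problem NP-hard.

Our characterizations are uniform over means and covariances, or over classes of costs. The identity can still hold for an individual instance when (T) fails. We have also not addressed attainment of the suprema.

## References

Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear program. *Mathematical Programming*, **69**, 429–441.

Bertsimas, D., Doan, X. V., Natarajan, K. and Teo, C.-P. (2010). Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, **35**(3), 580–602.

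Bertsimas, D. and Popescu, I. (2005). Optimal inequalities in probability theory: a convex optimization approach. *SIAM Journal on Optimization*, **15**(3), 780–804.

Brieden, A. (2002). Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, **28**, 201–209.

Cai, J., Li, J. Y.-M. and Mao, T. (2025). Distributionally robust optimization under distorted expectations. *Operations Research*, doi:10.1287/opre.2020.0685. Preprint of March 30, 2020, Optimization Online.

Cornilly, D. and Vanduffel, S. (2019). Equivalent distortion risk measures on moment spaces. *Statistics & Probability Letters*, **146**, 187–192.

Denneberg, D. (1994). *Non-Additive Measure and Integral*. Kluwer, Dordrecht.

Li, J. Y.-M. (2018). Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. *Operations Research*, **66**(6), 1533–1541.

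Li, Z., Peng, Y., Shao, H. and Teo, C.-P. (2026). The geometry of worst-case distributions: distorted utilities under moment ambiguity. arXiv:2606.24294.

Liu, Y., Wang, Q. and Wang, Y. (2026). Robust distortion riskmetrics under Wasserstein ambiguity. arXiv:2610.09622.

Pesenti, S. M., Wang, Q. and Wang, R. (2025). Optimizing distortion riskmetrics with distributional uncertainty. *Mathematical Programming*, doi:10.1007/s10107-024-02128-6.

Petrank, E. (1994). The hardness of approximation: gap location. *Computational Complexity*, **4**, 133–157.

Popescu, I. (2007). Robust mean-covariance solutions for stochastic optimization. *Operations Research*, **55**(1), 98–112.

Prelec, D. (1998). The probability weighting function. *Econometrica*, **66**, 497–527.

Sawyer, E. (1990). Boundedness of classical operators on classical Lorentz spaces. *Studia Mathematica*, **96**, 145–158.

Shao, H. and Zhang, Z. G. (2023). Distortion risk measure under parametric ambiguity. *European Journal of Operational Research*, **311**(3), 1159–1172.

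Stepanov, V. D. (1993). The weighted Hardy's inequality for nonincreasing functions. *Transactions of the American Mathematical Society*, **338**, 173–186.

Tversky, A. and Kahneman, D. (1992). Advances in prospect theory: cumulative representation of uncertainty. *Journal of Risk and Uncertainty*, **5**, 297–323.

Xu, Z. Q. and Zhou, X. Y. (2013). Optimal stopping under probability distortion. *Annals of Applied Probability*, **23**(1), 251–282.

Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica*, **55**, 95–115.

Zymler, S., Kuhn, D. and Rustem, B. (2013). Distributionally robust joint chance constraints with second-order moment information. *Mathematical Programming*, **137**, 167–198.

## 6 Appendix

Throughout the appendix we write $\varphi=h_{\rm cx}$.

### 6.1 Proof of Lemma 2.2

The argument uses the averaging idea of Cai et al. (2025) and Pesenti et al. (2025).

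*Properties of the envelope.* Convexity gives $0\le\varphi(t)\le t$, so $\varphi$ is continuous on $[0,1)$. For $0\le s<1$,

$$\varphi(t)\ge h(s)\,\frac{(t-s)^+}{1-s},\tag{6.1}$$

because the right side is a nondecreasing convex minorant of $h$. Hence $\varphi(1-)=\varphi(1)=1$. A convex minorant of $h_+$ is continuous on $(0,1)$, so it lies below $h_+(t-)=h_-(t)$ there. It follows that $h_+$ has envelope $\varphi$ and that $\varphi\le h_-$.

Since $h_-$ is lower semicontinuous, the contact set $D=\{h_-=\varphi\}$ is closed. It contains $0$ and $1$. Around any point outside $D$, a short chord of $\varphi$ lies below $h_-$. By maximality, $\varphi$ coincides with that chord. So $\varphi$ is affine on each component of $[0,1]\setminus D$.

*Reduction to an integrable cost.* To *average* $X$ on an event $B$ of positive probability means to replace it on $B$ by $\mathbb E[X\mid B]$. By Jensen's inequality and the convexity of $G$, averaging preserves membership in $\mathcal F_{m,\mathcal G}$.

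Let the law of $X$ belong to $\mathcal F_{m,\mathcal G}$, and let $c<\rho_\varphi(f(X))$ be real. Since $\rho_h\le\rho_\varphi$, it suffices to obtain by finitely many averagings a finitely valued $X'$ with $\rho_h(f(X'))>c$.

Put $a=f(m)-1$. Let $B$ be independent of $X$ with probability $\eta>0$, and let $Y_\eta$ equal $a$ on $B$ and $f(X)$ elsewhere. The convexity of $\varphi$ gives

$$\rho_\varphi(Y_\eta)\ge(1-\eta)\rho_\varphi(f(X))+\eta a,$$

and we fix $\eta$ so small that this exceeds $c$. Let $B_n=B\cup\{f(X)<-n\}$. Then $\mathbb E[X\mid B_n]\to m$, so $f(\mathbb E[X\mid B_n])\ge a>-n$ for large $n$. After averaging on such a $B_n$, the cost is at least $\max\{Y_\eta,-n\}$. Since $f$ also has an affine majorant, this cost is integrable. We may therefore assume that $Y=f(X)$ is integrable.

*Averaging on a partition.* Write $Y=q(U)$ with $q$ nondecreasing and $U$ uniform. For a partition $\pi$ given by $0=t_0<\dots<t_n=1$, let $y_j$ be the mean of $q$ on $(t_{j-1},t_j)$. Average $X$ on each event $\{t_{j-1}<U\le t_j\}$ to obtain $X_\pi$. By Jensen's inequality, $f(X_\pi)\ge y_j$ on the $j$th event. So (2.1) gives

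$$\rho_h(f(X_\pi))\ge y_n-\sum_{j=1}^{n-1}h(t_j)(y_{j+1}-y_j).\tag{6.2}$$

Suppose $\pi\subseteq D$, and let $\varphi_\pi$ interpolate $\varphi$ linearly at $\pi$. Shift the interior points of $\pi$ to the left by $\delta$ and let $\delta\downarrow0$. Since $h(t_j-)=\varphi(t_j)$, the right side of (6.2) for the shifted partition tends to

$$\sum_{j=1}^ny_j\big(\varphi(t_j)-\varphi(t_{j-1})\big)=\rho_{\varphi_\pi}(Y).$$

It remains to find $\pi\subseteq D$ with $\rho_{\varphi_\pi}(Y)>c$. Let $\pi_N$ consist of the least and greatest points of each nonempty set $D\cap[i/N,(i+1)/N]$. Each cell of $\pi_N$ has length at most $1/N$, or else $\varphi$ is affine on it. Hence $\varphi_{\pi_N}\to\varphi$ uniformly. Also $\varphi_{\pi_N}(t)\le t$. Apply Fatou's lemma to the first integral in Definition 2.1 and dominated convergence to the second. This gives $\liminf_N\rho_{\varphi_{\pi_N}}(Y)\ge\rho_\varphi(Y)>c$. $\square$

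### 6.2 Proof of Theorem 3.5

We need two lemmas. The first says that when (T) fails, variance cannot be placed in the tails at a vanishing price.

**Lemma 6.1.** *Let $\Psi:\mathbb R\to[0,\infty)$ be convex, with $\Psi(0)=0$ and $\Psi(z)>0$ for $|z|>1$. Suppose that $\Lambda_h(\Psi(Z))<\infty$ implies $\mathbb E[Z^2]<\infty$ for every real $Z$. If $\Lambda_h(\Psi(Z_n))\to0$, then $\mathbb E[(Z_n^2-1)^+]\to0$.*

*Proof.* We have $h>0$ on $(0,1]$, since otherwise $\Lambda_h$ would always be finite. It suffices to prove the conclusion along a further subsequence of any given subsequence. So we may assume $\sum_n\Lambda_h(\Psi(Z_n))<\infty$.

On $[1,\infty)$ the function $\Psi$ is continuous, strictly increasing and unbounded. With $S_n(r)=\mathbb P(Z_n>r)$, the substitution $y=\Psi(r)$ gives

$$\int_1^\infty h(S_n(r))\,d\Psi(r)\le\Lambda_h(\Psi(Z_n)).$$

In particular $h(S_n(r))(\Psi(r)-\Psi(1))\to0$, so $S_n(r)\to0$ for each $r>1$. The supremum $S(r)=\sup_nS_n(r)$ is therefore attained for $r>1$. Hence $h(S(r))\le\sum_nh(S_n(r))$, and

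$$\int_1^\infty h(S(r))\,d\Psi(r)<\infty.$$

The function $S$ is nonincreasing and right-continuous, and the last display forces $S(r)\to0$ as $r\to\infty$. So there is $Z\ge1$ with $\mathbb P(Z>r)=S(r)$ for $r\ge1$. It satisfies

$$\Lambda_h(\Psi(Z))=\Psi(1)+\int_1^\infty h(S)\,d\Psi<\infty.$$

By hypothesis, $\int_1^\infty2rS(r)\,dr<\infty$. Dominated convergence gives $\int_1^\infty2rS_n(r)\,dr\to0$. The same argument applies to $-Z_n$ with the function $\Psi(-z)$. Finally,

$$\mathbb E[(Z_n^2-1)^+]=\int_1^\infty2r\,\mathbb P(|Z_n|>r)\,dr\to0.\qquad\square$$

If $h$ is not convex, then $h(t)>\varphi(t)$ for some $t\in(0,1)$. By the continuity of $\varphi$, every $u$ slightly larger than $t$ satisfies

$$u\in(0,1),\qquad h_-(u)>\varphi(u).\tag{6.3}$$

Let $Z^*$ equal $\pm1$ with probability $u/2$ each, and $0$ otherwise. It has mean $0$, variance $u$ and $\Lambda_\varphi(|Z^*|)=\varphi(u)$. The second lemma shows that $\Lambda_h$ cannot approach this value without using the tails.

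**Lemma 6.2.** *Let $u$ satisfy (6.3). If $\mathbb E[Z_n^2]=u$ and $\mathbb E[(Z_n^2-1)^+]\to0$, then $\liminf_n\Lambda_h(|Z_n|)>\varphi(u)$.*

*Proof.* Suppose not. By Helly's theorem, along a subsequence we have $\lim_n\Lambda_h(|Z_n|)\le\varphi(u)$ and $\mathbb P(|Z_n|>r)\to S(r)$ on $(0,1)$, with $S$ nonincreasing. The hypotheses give $\int_0^12rS(r)\,dr=u$. Fatou's lemma, the lower semicontinuity of $h_-$ and Jensen's inequality give

$$\varphi(u)\ge\int_0^1h_-(S(r))\,dr\ge\int_0^1\varphi(S(r))\,dr\ge\varphi\Big(\int_0^1S(r)\,dr\Big).\tag{6.4}$$

On the other hand,

$$\int_0^1S(r)\,dr-u=\int_0^1(1-2r)\big(S(r)-S(\tfrac12)\big)\,dr\ge0,\tag{6.5}$$

with equality only if $S$ is constant almost everywhere.

Since $h_-(u)>0$, inequality (6.1) gives $\varphi(u)>0$. By convexity, $\varphi(s)\ge(s/u)\varphi(u)>\varphi(u)$ for $s>u$. So (6.4) forces equality in (6.5), and $S=u$ almost everywhere. The first inequality in (6.4) now contradicts (6.3). $\square$

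*Proof of Theorem 3.5 (continued).* Suppose (T) fails. Then there is $v\neq0$ such that, for every real $Z$,

$$\Lambda_h(f^-(Zv))<\infty\ \Longrightarrow\ \mathbb E[Z^2]<\infty.\tag{6.6}$$

By (6.6), the convex function $z\mapsto f^-(zv)$ is unbounded on each half-line. Hence $f(zv)\to-\infty$ as $|z|\to\infty$.

*Statement (ii) fails.* Let $z_0$ maximize $f(zv)$ and put $m=z_0v$. Choose $r>0$ so large that

$$\Psi(z)=f(m)-f(m+rzv)$$

is positive for $|z|>1$. Since $f^-((z_0+rz)v)\le\Psi(z)+|f(m)|$, implication (6.6) shows that Lemma 6.1 applies to $\Psi$.

Take $\Sigma=2r^2vv^\top$. The members of $\mathcal F^=$ are the laws of $m+rZv$ with $\mathbb E[Z]=0$ and $\mathbb E[Z^2]=2$. Such $Z$ satisfy $\mathbb E[(Z^2-1)^+]\ge1$, so Lemma 6.1 gives $\inf_Z\Lambda_h(\Psi(Z))>0$. Therefore

$$V^=(h,f)=f(m)-\inf_Z\Lambda_h(\Psi(Z))<f(m)\le V^\le(h_{\rm cx},f).$$

*Statement (iii) fails if $h$ is not convex.* If $f^-(zv)>f^-(0)$, every subgradient $\xi$ of $f^-$ at $zv$ satisfies $z\,\xi^\top v>0$. Take such subgradients at one positive and one negative $z$. Multiplying them by positive constants, we obtain $\xi_1,\xi_2$ with $\xi_1^\top v=1$ and $\xi_2^\top v=-1$. The convex function

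$$N(x)=\max\{\xi_1^\top x,\ \xi_2^\top x,\ 0\}$$

satisfies $N(zv)=|z|$. By the subgradient inequality, $N\le C(1+f^-)$ for some $C$.

With $M=\max_{|z|\le1}f^-(zv)$, define

$$\Phi(x)=(N(x)-1)^++(f^-(x)-M)^+,\qquad f_n=-N-n\Phi.$$

Each $f_n$ is concave and admissible in (iii). The function $\Psi(z)=\Phi(zv)$ vanishes exactly on $[-1,1]$, and $f^-(zv)\le\Psi(z)+M$. By (6.6), Lemma 6.1 applies to $\Psi$.

Let $u$ satisfy (6.3), and take $m=0$ and $\Sigma=u\,vv^\top$. The law of $Z^*v$ shows that $V^=(\varphi,f_n)\ge-\varphi(u)$ for every $n$. If (iii) held, there would be $Z_n$ with $\mathbb E[Z_n^2]=u$ and

$$\Lambda_h\big(|Z_n|+n\Psi(Z_n)\big)\le\varphi(u)+\frac1n.$$

By monotonicity and homogeneity, $\Lambda_h(\Psi(Z_n))\le2/n$ and $\Lambda_h(|Z_n|)\le\varphi(u)+1/n$. The first bound and Lemma 6.1 give $\mathbb E[(Z_n^2-1)^+]\to0$. The second bound then contradicts Lemma 6.2. $\square$

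### 6.3 Proofs of Corollaries 3.6 and 3.9

The next lemma is a form of the embedding criterion for classical Lorentz spaces (Sawyer (1990), Stepanov (1993)). We give a direct proof that needs no regularity of $h$.

**Lemma 6.3.** *Let $p\ge1$ and $\gamma=p/2$. There is a random variable $Y\ge0$ with $\mathbb E[Y]=\infty$ and $\Lambda_h(Y^\gamma)<\infty$ if and only if (3.4) holds.*

*Proof.* Put $\eta_j=h(2^{-j})$ for $j\ge1$. Given numbers $e_j\ge0$, let $Y$ equal $e_j$ with probability $2^{-j-1}$ for $j\ge1$, and $0$ otherwise. If $j$ is the least index with $e_j^\gamma>y\ge0$, then $\mathbb P(Y^\gamma>y)\le2^{-j}$. Hence

$$\mathbb E[Y]=\frac12\sum_j2^{-j}e_j,\qquad\Lambda_h(Y^\gamma)\le\sum_j\eta_je_j^\gamma.\tag{6.7}$$

If $h$ vanishes near zero, both statements of the lemma are true. So assume $h>0$ on $(0,1]$. For a general $Y\ge0$ with $S(y)=\mathbb P(Y>y)$, we use

$$\Lambda_h(Y^\gamma)=\gamma\int_0^\infty h(S(y))\,y^{\gamma-1}dy.$$

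*Case $\gamma\le1$.* On $[2^{-j},2^{1-j}]$ we have $h(t)/t^\gamma\ge2^{-\gamma}2^{j\gamma}\eta_j$. So if (3.4) holds, there is an infinite set $J$ with $\sum_{j\in J}2^{j\gamma}\eta_j<\infty$. Take $e_j=2^j\mathbf 1_{\{j\in J\}}$ in (6.7).

If (3.4) fails, then $h(t)\ge ct^\gamma$ for some $c>0$. Suppose $\Lambda_h(Y^\gamma)<\infty$. Then $I=\gamma\int_0^\infty S(y)^\gamma y^{\gamma-1}dy$ is finite. Since $S$ is nonincreasing, $(yS(y))^\gamma\le I$ for all $y$. Therefore

$$\mathbb E[Y]=\int_0^\infty\big(yS(y)\big)^{1-\gamma}S(y)^\gamma y^{\gamma-1}\,dy<\infty.$$

*Case $\gamma>1$.* Put $\gamma'=\gamma/(\gamma-1)$ and $\beta_j=2^{-j}\eta_j^{-1/\gamma}$. Then

$$\beta_j^{\gamma'}=2^{-j}\big(2^{-j}/\eta_j\big)^{2/(p-2)}.$$

The ratio $t/h(t)$ is at most $2^{1-j}/\eta_j$ on $[2^{-j},2^{1-j}]$, and at least $2^{-j-1}/\eta_j$ on $[2^{-j-1},2^{-j}]$. So (3.4) holds exactly when $\beta\notin\ell^{\gamma'}$.

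If $\beta\notin\ell^{\gamma'}$, the converse of Hölder's inequality gives a nonnegative $a\in\ell^\gamma$ with $\sum_ja_j\beta_j=\infty$. Take $e_j=a_j\eta_j^{-1/\gamma}$ in (6.7).

If $\beta\in\ell^{\gamma'}$, let $Y\ge0$ be arbitrary. Put $y_j=\inf\{y\ge0:S(y)\le2^{-j}\}$ for $j\ge0$, and $d_j=y_j-y_{j-1}$. On $[y_{j-1},y_j)$ we have $2^{-j}<S\le2^{1-j}$, and $S$ vanishes beyond $\sup_jy_j$. Hence

$$\Lambda_h(Y^\gamma)\ge\sum_j\eta_j\big(y_j^\gamma-y_{j-1}^\gamma\big)\ge\sum_j\eta_jd_j^\gamma.$$

Hölder's inequality gives $\mathbb E[Y]\le2\sum_j2^{-j}d_j\le2\|\beta\|_{\gamma'}\,\Lambda_h(Y^\gamma)^{1/\gamma}$. $\square$

*Proof of Corollary 3.6.* By Lemma 6.3 with $Y=Z^2$, the cost $-|x|^p$ satisfies (T) exactly when (3.4) holds. The first statement is then the equivalence of (i) and (iii) in Theorem 3.5.

If $h$ vanishes near zero, every concave cost satisfies (T). Otherwise define

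$$\psi(r)=\int_0^{r+1}\frac{s\,ds}{h(\min\{1,s^{-3}\})},\qquad r\ge0.$$

This function is convex and increasing, and $\psi(r)\ge r/h(r^{-3})$ for $r\ge1$. Suppose $R\ge0$ and $\lambda=\Lambda_h(\psi(R))<\infty$. Then $\psi(r)\,h(\mathbb P(R>r))\le\lambda$. For $r>\max\{1,\lambda\}$ this gives $h(\mathbb P(R>r))<h(r^{-3})$, and so $\mathbb P(R>r)<r^{-3}$. Hence $\mathbb E[R^2]<\infty$. The concave cost $-\psi(|x|)$ therefore violates (T), and Theorem 3.5 supplies a concave cost for which the envelope identity fails. $\square$

*Proof of Corollary 3.9.* Given $v\neq0$, change its sign if necessary so that the ray $m+\mathbb R_+v$ lies in $G$. Since $\kappa(h)=0$, we have $\liminf_j2^{j/2}h(2^{-j})=0$. The growth assumption gives $2^{-j}\bar g(m+2^{j/2}v)^+\to0$. Choose an infinite set $J$ along which both sequences are summable.

Let $Y$ be as in (6.7) with $\gamma=1/2$ and $e_j=2^j\mathbf 1_{\{j\in J\}}$, and put $Z=\sqrt Y$. Then $\mathbb E[Z^2]=\infty$, $\mathbb E[\bar g(m+Zv)^+]<\infty$ and $\Lambda_h(Z)<\infty$. If $L$ is a Lipschitz constant of $f$, then

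$$\rho_h(f(m+Zv))\ge f(m)-L|v|\Lambda_h(Z)>-\infty.$$

So $v$ is free, and Theorem 3.3 applies. $\square$

### 6.4 Proof of Theorem 3.11

We use the following theorem of Petrank (1994). *There is a constant $\delta\in(0,1)$ for which it is NP-hard to distinguish 3-colourable graphs from graphs in which every assignment of three colours leaves at least a fraction $\delta$ of the edges monochromatic.*

From a graph we build a polytope that either supports a distribution with the prescribed covariance or lies in a small ball. Hardness of second-moment problems with restricted support is known from Bertsimas and Popescu (2005). The use of products to amplify a gap follows work on quadratic and norm maximization over polytopes (Bellare and Rogaway (1995), Brieden (2002)).

*The instance.* Take a graph with edge set $E\ne\emptyset$ and orient its edges arbitrarily. Let

$$\mathcal I=\{(e,a,b):\ e\in E,\ \ a,b\in\{1,2,3\},\ \ a\ne b\}.$$

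Let $Q$ be the set of $y\in\mathbb R_+^{\mathcal I}$ for which there are numbers $z_{i,a}\ge0$ with

$$\sum_az_{i,a}=1\ \text{ for each vertex }i,$$

$$\sum_{b\ne a}y_{e,a,b}=z_{i,a},\qquad\sum_{a\ne b}y_{e,a,b}=z_{j,b}\qquad\text{for each edge }e=(i,j).$$

The set $Q$ lies in $[0,1]^{\mathcal I}$ and contains the constant vector $1/6$. Replacing the constant $1$ by $t\ge0$ describes $tQ$ by constraints that are linear in $(t,y,z)$.

Fix an integer $r\ge1$ with $(1-\delta/2)^r\le\varepsilon^2$. Consider families of nonnegative numbers $y_\omega$, indexed by the words $\omega$ of length at most $r$ over the alphabet $\mathcal I$. Call a family *admissible* if $y_\emptyset=1$ and

$$(y_{\omega\iota})_{\iota\in\mathcal I}\in y_\omega Q\qquad\text{for every word }\omega\text{ of length less than }r.$$

Define

$$K=\big\{x\in\mathbb R^{\mathcal I^r}:\ \text{some admissible family has }|x_\omega|\le y_\omega\text{ for all }\omega\in\mathcal I^r\big\},\qquad\sigma^2=6^{-r}.$$

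Then $K$ is a polytope containing the origin. Since $r$ is fixed, its describing system has polynomial size. The dimension is $(6|E|)^r$, so $\operatorname{tr}\Sigma=|E|^r$.

*The graph is 3-colourable.* Apply a uniformly random permutation to the colours of a proper colouring. Let $Y_{e,a,b}$ indicate that the two ends of $e$ receive the colours $a$ and $b$, in that order. Then $Y\in Q$, and each coordinate of $Y$ equals $1$ with probability $1/6$.

For independent copies $Y^1,\dots,Y^r$, the products $y_{\iota_1\cdots\iota_l}=Y^1_{\iota_1}\cdots Y^l_{\iota_l}$ form an admissible family. For $\omega\in\mathcal I^r$ put $X_\omega=\xi_\omega y_\omega$, where the $\xi_\omega$ are symmetric signs, independent of each other and of $Y^1,\dots,Y^r$. Then $X\in K$, $\mathbb E[X]=0$ and $\operatorname{Cov}(X)=6^{-r}I$. Since $f\le0$ and $f(X)=0$, we have $V^=(h,f)=0$.

*Every colouring leaves at least $\delta|E|$ edges monochromatic.* Let $y\in Q$, with associated numbers $z$. Give each vertex $i$ a colour that maximizes $z_{i,a}$. If $y_{e,a,b}>1/2$ for an edge $e=(i,j)$, then $z_{i,a}>1/2$ and $z_{j,b}>1/2$, so $e$ is properly coloured. Thus, for at least $\delta|E|$ edges, all entries $y_{e,a,b}$ are at most $1/2$.

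For each edge these entries sum to one, so their sum of squares is at most their maximum. Hence $|y|^2\le(1-\delta/2)|E|$ on $Q$. By induction on $l$, every admissible family satisfies

$$\sum_{\omega\in\mathcal I^l}y_\omega^2\le\big((1-\delta/2)|E|\big)^l.$$

Taking $l=r$ shows that $K$ lies in the ball of radius $\varepsilon\sqrt{\operatorname{tr}\Sigma}$ about the origin.

For any law in $\mathcal F^=$ we have $\mathbb E|X|^2=\operatorname{tr}\Sigma$ and $|X|\le\operatorname{dist}(X,K)+\varepsilon\sqrt{\operatorname{tr}\Sigma}$. The triangle inequality in $L^2$ gives

$$\big(\mathbb E[\operatorname{dist}(X,K)^2]\big)^{1/2}\ge(1-\varepsilon)\sqrt{\operatorname{tr}\Sigma}.$$

By (3.5), $V^=(h,f)\le-(1-\varepsilon)\kappa(h)\sqrt{\operatorname{tr}\Sigma}$. This proves the first assertion.

For the second assertion, choose $\varepsilon\in(0,1)$ with $\varepsilon<1-\theta$. The number $B$ is then nonnegative in the first case and negative in the second, so its sign distinguishes the two kinds of graphs. $\square$
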